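\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,bm,enumitem}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\sL}{\mathscr L}
\newcommand{\sG}{\mathscr G}
\newcommand{\sI}{\mathscr I}
\newcommand{\sP}{\mathscr P}
\newcommand{\sH}{\mathscr H}
\newcommand{\sN}{\mathscr N}
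\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TRIP}{\operatorname{TRIP}}
\newcommand{\MMSE}{\operatorname{MMSE}}
\newcommand{\wick}[1]{{:}#1{:}}

\title{The Price of Restricted Isometry in Low-Multilinear-Rank Tensor Recovery:
Low-Degree Lower Bounds for Every Design and Matching Modewise Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of fixed order $d\ge3$, side length $n$ and multilinear rank $r$ is stably
determined by $O(nr+r^d)$ linear measurements with the tensor restricted isometry property
(TRIP). We ask whether some operator of this kind can also be decoded efficiently. In the
low-degree polynomial model of computation the answer is no, and we find the correct
number of measurements. For every TRIP operator, however it is designed, noise of an
arbitrarily small constant size defeats all estimators of polylogarithmic degree unless
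there are $\widetilde\Omega(nr^2)$ measurements. For white noise the bound is
$\widetilde\Omega(nr^{3/2})$. Both exponents are attained. We construct a modewise TRIP
operator and a polynomial-time gradient method that converges linearly from zero for all
low-rank tensors, whatever their conditioning. It is stable under arbitrary noise with
$O(nr^2+r^d)$ measurements, and under white noise with $O(nr^{3/2})$ measurements when
$r^{d-1}\le n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in imaging, signal processing and machine learning require a large multiway
array to be reconstructed from few observations. We study the recovery of a tensor
$\cT\in(\R^n)^{\otimes d}$, all of whose mode ranks are at most $r$, from
\begin{equation}\label{eq:model}
 \bm y=\sL(\cT)+\bm e\in\R^M ,
\end{equation}
where $\sL$ is linear, $\bm e$ is noise and $d\ge3$ is fixed. The natural estimator solves
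\begin{equation}\label{eq:ls}
 \min_{\cX}\|\sL(\cX)-\bm y\|_2\quad\text{subject to}\quad
 \operatorname{mulrank}(\cX)\preceq(r,\dots,r).
\end{equation}

The standard condition on $\sL$ is the tensor restricted isometry property (TRIP), which
says that $\sL$ nearly preserves the norms of low-rank tensors. Under TRIP, the solution
of \eqref{eq:ls} has error $O(\|\bm e\|_2)$. Gaussian operators satisfy TRIP with
$M=O(nr+r^d)$, the order of the number of parameters \cite{RSS}. Modewise operators, which
alternate reshaping with compression along single modes, satisfy it with much less storage
\cite{HINPR}.

What is missing is an efficient decoder. For sparse vectors and low-rank matrices, a
restricted isometry of optimal size comes with one. Several works have sought the same for
tensors, using iterative hard thresholding \cite{RSS,HINPR} or Riemannian gradient descent
(RGD) \cite{CMWX}. The latest is the modewise block-weighted RGD of Zhou and Zhang
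\cite{ZZ}, which is our starting point. The question behind these works is the following.
\emph{If we may design the TRIP operator freely, how many measurements does efficient and
stable recovery need?} We answer it in the low-degree model, up to logarithmic factors. The
answer is $nr^2+r^d$, which exceeds the number of parameters by a factor of order $r$ when
$r^{d-1}\le n$.

\paragraph{Related work}
For dense Gaussian measurements, square reshaping needs
$O(r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil})$ measurements \cite{MHWG}. Spectrally
initialized nonconvex methods need $O(rn^{d/2}+r^d)$ for well-conditioned tensors
\cite{HWZ,LZ}. The guarantees for hard thresholding in \cite{RSS,HINPR} assume an
inequality about the iterates that is not known to hold. The bounds linear in $n$ stated in
\cite{CMWX,ZZ} derive convergence from TRIP alone, and Remark~\ref{rem:init} shows that this
implication is false. Structured sketches can recover a fixed tensor from few measurements
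\cite{SRT,SGLTU,HINRS}, but they are not restricted isometries. The algebraic decoder of
Forbes and Shpilka \cite{FS} is uniform over tensors of low CP rank, but has no noise
guarantee.

The closest lower bound is due to Luo and Zhang \cite{LZ}, who give low-degree evidence
that Gaussian designs need about $n^{d/2}$ measurements. Low-degree bounds are also known
for tensor PCA \cite{KMW,FuS}. Each of these results concerns one particular design. They
leave open what a better design can do, and indeed our operator breaks the $n^{d/2}$
barrier. We know of no earlier lower bound beyond the parameter count that applies to all
designs.

Our proofs use several earlier ideas. The lower bounds start from the cumulant inequality
of Schramm and Wein \cite{SW} and expand cumulants in tensor diagrams, as in \cite{KMW}.
Bounding a contraction by orienting a bridgeless graph is an idea of Mingo and Speicher
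\cite{MS}. Hiding a signal from spectral statistics appears in quiet planting \cite{BBKMW}
and in lower bounds for perturbed sparse PCA \cite{dKNS}. The algorithm combines
leave-one-out sketches \cite{SGLTU,HINRS}, centered Gram matrices \cite{MoS}, and the
merge-and-prune iteration of \cite{NT,HIS}.

\paragraph{Contributions}
\begin{itemize}
\item We prove that for \emph{every} TRIP operator with
$M\lesssim\varepsilon^4nr^2/(K^6\log n)$, there is noise of relative size $\varepsilon$
under which no polynomial of degree $K$ estimates a random Tucker tensor appreciably better
than zero does (Theorem~\ref{thm:main}). The polynomial may depend on the operator in any
way. For white noise the same holds when $M\lesssim\varepsilon^2nr^{3/2}/K^3$
(Theorem~\ref{thm:white}).
\item We give a modewise TRIP operator and a globally convergent polynomial-time algorithm
that attain both rates (Theorem~\ref{thm:upper}). The guarantee is uniform, and it involves
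no logarithm, condition number or initialization.
\item For $d=3$ we show that polynomials of degree $O(\log n)$ also attain both rates
(Proposition~\ref{prop:poly}). The two thresholds are thus sharp within the low-degree
model itself.
\end{itemize}

\noindent\textbf{Paper Outline.}
Section~\ref{sec:prelim} fixes the notation, the estimation model and the modewise
operator. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} states
the lower and upper bounds, and Section~\ref{sec:concl} lists open questions. The main
proofs are in the appendix.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Tensors are written in calligraphic letters, linear operators on tensors in script letters,
and vectors in bold. We write $\|\cdot\|$ for the operator norm and $\circ$ for the outer
product. Between symmetric matrices, $\preceq$ is the semidefinite order. The letters $c,C$
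denote positive constants that may change from line to line.

\subsection{Tucker decomposition and truncation}

Let $\cX_{(i)}\in\R^{n\times n^{d-1}}$ be the mode-$i$ matricization of $\cX$, and let
$\M_{\le r}$ be the set of tensors with $\operatorname{rank}\cX_{(i)}\le r$ for all $i$.
Its members are the tensors $\cB\times_1U_1\cdots\times_dU_d$ with core
$\cB\in(\R^r)^{\otimes d}$ and factors $U_i\in\R^{n\times r}$. We always assume $n\ge2$ and
$1\le r\le n$. The truncated higher-order singular value decomposition (HOSVD) $\sH_r$
satisfies \cite{DDV}
\begin{equation}\label{eq:hosvd}
 \|\cY-\sH_r(\cY)\|_F\le\sqrt d\,\|\cY-\cX\|_F\qquad\text{for all }\cX\in\M_{\le r}.
\end{equation}

\subsection{Restricted isometry properties}

\begin{definition}[TRIP, \cite{RSS}]
The operator $\sL$ satisfies $\TRIP(\delta,r)$, where $0<\delta<1$, if
$\big|\|\sL(\cX)\|_2^2-\|\cX\|_F^2\big|\le\delta\|\cX\|_F^2$ for all $\cX\in\M_{\le r}$.
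\end{definition}

The lower bounds use only the upper half of this property, in the form
\begin{equation}\label{eq:norm}
 \|\sL(\cX)\|_2\le\|\cX\|_F\qquad\text{for all }\cX\in\M_{\le r}.
\end{equation}
A TRIP operator satisfies \eqref{eq:norm} after division by $\sqrt2$. In fact every operator
satisfies it after rescaling. The condition only says that noise is measured against the
largest response to a unit low-rank tensor.

\subsection{Low-degree estimation}

\begin{definition}[Random Tucker model]\label{def:prior}
Let $U_1,U_2,U_3\in\R^{n\times r}$ have independent $N(0,1/n)$ entries, and put
$\cT=\cB\times_1U_1\times_2U_2\times_3U_3$. The \emph{Gaussian core} $\cB$ is independent of
the factors and has independent $N(0,r^{-3})$ entries. The \emph{diagonal core} has entries
$r^{-1/2}$ on its diagonal and zeros elsewhere. In both cases $\E\|\cT\|_F^2=1$.
\end{definition}

For $d>3$ we place $\cT$ in one three-dimensional coordinate slice and set all other entries
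to zero. The restriction of $\sL$ to this slice still satisfies \eqref{eq:norm}. Lower
bounds for $d=3$ therefore hold for every $d\ge3$, and in them $\sL$ denotes this
restriction. We put $Q=n^{-3}\sL\sL^*$, so that $\tr Q\le1$ by \eqref{eq:norm}.

For a fixed operator and a joint law of $(\cT,\bm e)$, define
\[
 \MMSE_{\le K}=\inf_f\E\|f(\bm y)-\cT\|_F^2 ,
\]
where each entry of $f$ is a polynomial in $\bm y$ of degree at most $K$. The zero estimator
has error $1$. The coefficients of $f$ are unrestricted, so unlimited preprocessing of $\sL$
is allowed. Polynomials of logarithmic degree capture the usual spectral and
message-passing methods, and their failure is a standard form of evidence for computational
hardness \cite{SW}.

\begin{proposition}[Theorem 2.2, \cite{SW}]\label{prop:sw}
Let $\bm y=\bm\xi+\sigma\bm g$, where $(\cT,\bm\xi)$ has finite moments and $\bm g$ is an
independent standard Gaussian vector. Let $\kappa_k$ be the joint cumulant tensor of $\cT$
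and $k$ copies of $\bm\xi$. Then
\begin{equation}\label{eq:sw}
 \MMSE_{\le K}\ge\E\|\cT\|_F^2-\sum_{k=0}^K\frac{\|\kappa_k\|_F^2}{k!\,\sigma^{2k}} .
\end{equation}
\end{proposition}

The cited theorem treats a scalar function of $\bm\xi$. Applying it to each entry of
$\E[\cT\mid\bm\xi]$ and summing gives \eqref{eq:sw}.

\subsection{Modewise measurement}\label{sec:op}

Our operator is a multi-stage modewise operator in the sense of \cite{HINPR}, which merges
two modes at each stage. Let $m$ be an intermediate dimension, let $d$ divide $M$, and put
$N=M/d$. Set $m_1=n$, $m_2=\dots=m_{d-1}=m$ and $m_d=N$. For $2\le j\le d$, let
$G_j\in\R^{m_j\times nm_{j-1}}$ have independent $N(0,1/m_j)$ entries, and define
\[
 A_1=I_n,\qquad A_j=G_j(I_n\otimes A_{j-1})\in\R^{m_j\times n^j}.
\]
Write $\sG:\R^{n\times m}\to\R^N$ for $G_d$ acting on matrices, and put
\begin{equation}\label{eq:op}
 \Phi_i(\cX)=\cX_{(i)}A_{d-1}^T,\qquad \sL_i(\cX)=\sG(\Phi_i(\cX)),\qquad
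 \sL=d^{-1/2}(\sL_1,\dots,\sL_d).
\end{equation}
Thus $\sL_i$ moves mode $i$ to the front and applies $A_d$. We split vectors in $\R^M$ into
$d$ blocks accordingly, as in $\bm y=(\bm y_1,\dots,\bm y_d)$.

\section{Subspace-Enriched Modewise Gradient Descent}\label{sec:alg}

\subsection{Search subspace and algorithm}

RGD projects the gradient onto the tangent space at the current iterate, which can be
orthogonal to the target. Algorithm~\ref{alg} instead estimates the mode subspaces of the
current \emph{error} from the residual. It does so by applying the adjoint of the last
measurement stage only.

\begin{algorithm}[h]
\caption{Subspace-Enriched Modewise Gradient Descent}\label{alg}
\begin{algorithmic}[1]
\State $\cX_0=0$
\For{$l=0,1,\dots$}
 \For{$i=1,\dots,d$}
  \State $\bm z_i=\sqrt d\,\bm y_i-\sL_i(\cX_l)$
  \State $\widehat P_i=$ projector onto the $2r$ leading left singular vectors of
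   $\sG^*(\bm z_i)$
  \State $P_i=$ projector onto $\operatorname{range}\widehat P_i+\operatorname{range}(\cX_l)_{(i)}$
 \EndFor
 \State $\sP_l=P_1\otimes\dots\otimes P_d$
 \State $\cX_{l+1}=\sH_r\big(\cX_l+\sP_l\sL^*(\bm y-\sL(\cX_l))\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computation}

The operator is stored in $O(nm(m+M))$ numbers. The argument of $\sH_r$ lies in the range of
$\sP_l$, so it has a core of side at most $3r$. To evaluate $\sL(\cX_l)$ and $\sP_l\sL^*$,
it suffices to apply $A_{d-1}$ to $O(r^{d-1})$ Kronecker products of basis vectors, at cost
$O(nm^2)$ each. One iteration therefore takes $O(nm(mr^{d-1}+M))$ operations, with the usual
cost for singular value decompositions. No array of size $n^d$ is formed.

\section{Sampling Complexity Analysis}\label{sec:analysis}

\subsection{A consequence of restricted isometry}

The lower bounds rest on the following observation. An operator that is bounded on low-rank
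tensors cannot be very large on any matrix slice.

\begin{proposition}\label{prop:slice}
Let $d=3$ and assume \eqref{eq:norm}. For all $Z\in\R^{n\times n}$ and $\bm u\in\R^n$,
\[
 \|\sL(Z\circ\bm u)\|_2^2\le\frac{2n}{r}\|Z\|_F^2\|\bm u\|_2^2 .
\]
The same holds with $\bm u$ in either of the other two modes.
\end{proposition}

\begin{proof}
Split the singular value decomposition of $Z$ into $\lceil n/r\rceil\le2n/r$ orthogonal
pieces of rank at most $r$. Apply \eqref{eq:norm} to each piece and use the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Main Theorems}

\begin{theorem}[Lower bound for every design]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and
$0<\varepsilon\le1$, and let $\sL$ be any linear operator satisfying \eqref{eq:norm} with
\begin{equation}\label{eq:hyp}
 1\le M\le\frac{c\,\varepsilon^4\,nr^2}{K^6\log n}.
\end{equation}
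Let $\cT$ follow the random Tucker model with Gaussian core. Then there is a noise vector
$\bm e$ with $\E[\|\bm e\|_2^2\mid\cT]\le\varepsilon^2$ for which
\[
 \MMSE_{\le K}\ge1-\frac{65M}{\varepsilon^2n^3}.
\]
Given the core and the factors, $\bm e$ is centered Gaussian, with covariance between
$\frac{\varepsilon^2}{2M}I$ and $\frac{3\varepsilon^2}{4M}I+\frac{\varepsilon^2}{4}Q$.
\end{theorem}

A stable decoder, with error at most $\Gamma\|\bm e\|_2$, has mean squared error at most
$\Gamma^2\varepsilon^2$ in this model. Least squares is such a decoder, with $\Gamma=O(1)$,
for any operator satisfying $\TRIP(1/2,2r)$. The obstruction is therefore computational. The
covariance of the noise is chosen to cancel the effect that any one or two factors have on
the second moments of $\bm y$. Without this cancellation we obtain a smaller exponent.

\begin{theorem}[Lower bound for white noise]\label{thm:white}
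Let $K\ge1$ and let $\sL$ be any linear operator satisfying \eqref{eq:norm}. Let $\cT$ follow
the random Tucker model with diagonal core, and let $\bm e\sim N(0,\sigma^2I_M)$ be
independent of $\cT$. If $\sigma^2\ge2K^3/(nr^{3/2})$, then
\[
 \MMSE_{\le K}\ge1-n^{-1/2}.
\]
In particular, this holds if $\E\|\bm e\|_2^2=\varepsilon^2$ and
$M\le\varepsilon^2nr^{3/2}/(2K^3)$.
\end{theorem}

For the matching upper bound, put
\[
 D_1=nr+r^d,\qquad D_2=nr^2+r^d .
\]
We assume $4r\le n$, since otherwise measuring all entries costs only $O(r^d)$.

\begin{theorem}[Global linear convergence]\label{thm:upper}
For $d\ge3$ and $0<\delta<1$ there are constants $C_1,C_2,C_3$, depending only on $d$ and
$\delta$, with the following property. Let $\sL$ be the operator \eqref{eq:op} with
\[
 m=\lceil C_1(nr+r^{d-1})\rceil,\qquad M\ge C_2\sqrt{D_1D_2},
\]
and let $\bm g\sim N(0,I_M)$ be independent of $\sL$. With probability at least $1-e^{-nr}$,
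both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\sL$ satisfies $\TRIP(\delta,4r)$.
\item For all $\cT\in\M_{\le r}$, $\sigma\ge0$, $\bm w\in\R^M$ and $l\ge0$,
Algorithm~\ref{alg} applied to $\bm y=\sL(\cT)+\sigma\bm g+\bm w$ satisfies
\[
 \|\cX_l-\cT\|_F\le2^{-l}\|\cT\|_F+C_3\,\sigma\sqrt M
 +C_3\Big(1+\sqrt{D_2/M}\Big)\|\bm w\|_2 .
\]
\end{enumerate}
\end{theorem}

Thus $O(nr^2+r^d)$ measurements give error $O(\|\bm e\|_2)$ for arbitrary noise. The term
$r^d$ is necessary even for injectivity. If $r^{d-1}\le n$, then $O(nr^{3/2})$ measurements
give exact recovery without noise and stable recovery under white noise.

\begin{corollary}[Sampling exponents]\label{cor}
Fix $d\ge3$, $0<\alpha\le1/(d-1)$, $\beta>1$ and $0<\varepsilon\le1$. Let
$r\asymp n^\alpha$ and $M\asymp nr^\beta$, and let $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta<2$, every TRIP operator has $\MMSE_{\le n^c}\to1$ under some noise with
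$\E\|\bm e\|_2^2\le\varepsilon^2$, where $c=c(\alpha,\beta)>0$. If $\beta<3/2$, white noise
suffices.
\item If $\beta>2$, some TRIP operator admits polynomial-time recovery with error
$O(\|\bm e\|_2)$ for all noise. If $\beta>3/2$, the same holds with high probability for
white noise.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorems~\ref{thm:main} and~\ref{thm:white} to $\sL/\sqrt2$ with noise level
$\varepsilon/\sqrt2$. For (ii), apply Theorem~\ref{thm:upper}, noting that $D_1\asymp nr$
and $D_2\asymp nr^2$.
\end{proof}

Low-degree polynomials might conceivably fail in our two models at every sample size, which
would make the lower bounds uninformative. The next result excludes this.

\begin{proposition}[Polynomials attain both rates]\label{prop:poly}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $d=3$ and
$C\log n\le r\le n/4$. In each case below, some operator \eqref{eq:op} of the stated size
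satisfies $\TRIP(1/2,4r)$ and has $\MMSE_{\le C\log n}\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item $M\le C\sqrt{D_1D_2}$, with the diagonal core and white noise satisfying
$M\sigma^2\le\varepsilon_0^2$.
\item $M\le CD_2$, with the Gaussian core and any noise that, given the core and the
factors, is centered Gaussian with covariance at most $\varepsilon_0^2(I/M+Q)$.
\end{enumerate}
\end{proposition}

\begin{remark}[Scope]
Theorems~\ref{thm:main} and~\ref{thm:white} are unconditional statements about polynomial
estimators. They do not prove hardness for all polynomial-time algorithms, and low-degree
predictions can fail for problems with algebraic structure \cite{HW}. They make no claim
about noiseless recovery.
\end{remark}

\begin{remark}[TRIP does not justify the HOSVD initialization]\label{rem:init}
The initialization lemma of \cite{ZZ} asserts that $\TRIP(\delta,2r)$ implies
$\|\sH_r(\sL^*\sL\cT)-\cT\|_F\le(\sqrt d+1)\delta\|\cT\|_F$. The same initialization is used
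in \cite{CMWX}. Take $d=3$ and $r=1$, and let $\cT$ have a single entry $1$, at $(1,1,1)$.
Let $\mathcal W$ be a Gaussian tensor supported on $\{2,\dots,n\}^3$ and scaled to unit
norm. With high probability $|\langle\mathcal W,\cX\rangle|\le C\|\cX\|_F/n$ on
$\M_{\le2}$, by Lemma~\ref{lem:net}. Hence
$\sL(\cX)=\cX+2\sqrt n\langle\mathcal W,\cX\rangle\cT$ satisfies $\TRIP(Cn^{-1/2},2)$.
However, $\sL^*\sL\cT=\cT+2\sqrt n\,\mathcal W$, and each matricization of the second term
has operator norm at least $2$. So the initial iterate is supported on $\{2,\dots,n\}^3$.
The tangent space at any such rank-one tensor is orthogonal to $\cT$, and all later RGD
iterates keep this support. Their error is at least $1$. This example does not affect the
local convergence theorem of \cite{ZZ}.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

In the low-degree model, no design combines restricted isometry, stable efficient decoding
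and a number of measurements near the parameter count when $r$ is a small power of $n$. The
correct orders are $nr^2$ for arbitrary noise and $nr^{3/2}$ for white noise. Modewise
operators attain both, so they improve on dense Gaussian operators in decodability as well
as in storage.

Two quantitative questions remain. For white noise and $r^{d-2}<n<r^{d-1}$, there is a gap
between $nr^{3/2}+r^d$ and $\sqrt{D_1D_2}$. For $nr^{3/2}\ll M\ll nr^2$ and $r^{d-1}\le n$,
Theorem~\ref{thm:main} indicates a noise amplification of at least about $(nr^2/M)^{1/4}$,
while Algorithm~\ref{alg} achieves $(nr^2/M)^{1/2}$.

\appendix
\section{Appendix: Complete Proofs}

A \emph{diagram} on a finite set $B$ is a triple $\pi=(\pi_1,\pi_2,\pi_3)$ of perfect
matchings of $B$. We view it as a cubic multigraph whose edges have three colors. Place a
copy of $(\R^n)^{\otimes3}$ at each vertex. Let $\cD^n_\pi$ be the tensor whose entry is $1$
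if the $i$-th indices at $v$ and $w$ agree for all $i$ and all $\{v,w\}\in\pi_i$, and is $0$
otherwise. Define $\cD_\pi^r$ in the same way, and note that
$\|\cD_\pi^r\|_F^2=r^{3|B|/2}$. Diagrams on $\{0,\dots,k\}$ exist only for odd $k$, and for
$k\le K$ their number is
\begin{equation}\label{eq:count}
 (k!!)^3\le K^{3(k-1)/2}.
\end{equation}

\begin{lemma}[Diagram bound for every design]\label{lem:diagram}
Assume \eqref{eq:norm}. For every connected diagram $\pi$ on $\{0,\dots,k\}$,
\[
 \big\|n^{-3(k+1)/2}(\sI\otimes\sL^{\otimes k})\cD_\pi^n\big\|_F^2
 \le n^{-3}\Big(\frac{\sqrt2}{n\sqrt r}\Big)^{k-1},
\]
where the identity $\sI$ acts at vertex $0$.
\end{lemma}

\begin{proof}
Every edge lies on a cycle that uses two colors, so the graph has no bridge. A cut vertex of
a cubic graph is incident to a bridge, so there is no cut vertex either. By the
$st$-numbering theorem \cite{LEC}, the vertices of such a graph can be ordered with $0$
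last, so that every vertex except the first and the last has both an earlier and a later
neighbor. For $k=1$ this is trivial. Orient all edges forward. The first vertex has
in-degree $0$ and the last has in-degree $3$. The other $k-1$ vertices have in-degree $1$ or
$2$, with total $3(k-1)/2$. Exactly half of them therefore have in-degree $2$.

At a vertex $v\ne0$ of in-degree $j$, view the array of $\sL$ as a map
$L_v:(\R^n)^{\otimes j}\to(\R^n)^{\otimes(3-j)}\otimes\R^M$. Then $\|L_vZ\|_F^2$ is the sum
of $\|\sL(Z\circ\mathcal J)\|_2^2$ over the $n^{3-j}$ coordinate tensors $\mathcal J$ on the
outgoing modes. By \eqref{eq:norm} and Proposition~\ref{prop:slice},
\[
 \|L_v\|^2\le n^3,\quad n^2,\quad 2n^2/r\qquad\text{for }j=0,1,2\text{ respectively}.
\]
Start from the scalar $1$ and apply the maps $L_v$ in order, each tensored with the identity
on the remaining indices. The result is $(\sI\otimes\sL^{\otimes k})\cD_\pi^n$. Its squared
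norm is thus at most $n^3(2n^4/r)^{(k-1)/2}$. Multiplying by $n^{-3(k+1)}$ gives the claim.
\end{proof}

\subsection{Complete proof of Theorem~\ref{thm:white}}

Wick's formula for the Gaussian factors gives
\[
 \E\,\cT^{\otimes B}=n^{-3|B|/2}\sum_\pi\langle\cD_\pi^r,\cB^{\otimes B}\rangle\,\cD^n_\pi .
\]
Each summand factors over the connected components of $\pi$. Cumulants are characterized by
the fact that a moment is the sum, over set partitions, of the products of the cumulants of
the blocks. Hence the cumulant of $\cT$ is the same sum restricted to connected diagrams.

For the diagonal core and a connected diagram on $k+1$ vertices, all core indices must
coincide. The coefficient is therefore $r\cdot r^{-(k+1)/2}$. Take $\bm\xi=\sL(\cT)$. Then
$\kappa_k=0$ for even $k$. For odd $k\le K$, Lemma~\ref{lem:diagram} and \eqref{eq:count}
give
\[
 \|\kappa_k\|_F^2\le n^{-3}\Big(\frac{\sqrt2K^3}{nr^{3/2}}\Big)^{k-1}
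 \le n^{-3}\Big(\frac{\sigma^2}{\sqrt2}\Big)^{k-1}.
\]
The sum in \eqref{eq:sw} is at most $2/(\sigma^2n^3)\le r^{3/2}/n^2\le n^{-1/2}$. \qed

\subsection{Complete proof of Theorem~\ref{thm:main}}

Put $\sigma^2=\varepsilon^2/(2M)$. If $c$ is small, then \eqref{eq:hyp} implies that $n$ is
large, that $K\log n$ is a small multiple of $n$, and that
\begin{equation}\label{eq:params}
 M,\ \sigma^{-2},\ \varepsilon^{-4}\le n^3,\qquad \sigma^2\ge16K^6/(nr^2).
\end{equation}

\paragraph{Step 1: construction of the noise.}
Let $\Gamma_i=U_iU_i^T/r$, so that $\E\Gamma_i=I/n$. For $J\subseteq\{1,2,3\}$, let
\[
 Q_J=\sL\,(F_1\otimes F_2\otimes F_3)\,\sL^*,\qquad
 F_i=\begin{cases}\Gamma_i,&i\in J,\\ I/n,&i\notin J.\end{cases}
\]
This is the covariance of $\sL(\cT)$ given the factors in $J$, and $Q_\emptyset=Q$. Define
\[
 H=(Q_{12}-Q_1)+(Q_{23}-Q_2)+(Q_{13}-Q_3),\qquad
 \Sigma=\frac{\varepsilon^2}{8}\Big(Q+\frac IM\Big),
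\]
and let $\Omega$ be the event $-\Sigma\preceq H\preceq\Sigma$. With standard Gaussian
vectors $\bm g,\bm g'$, independent of each other and of everything else, set
\[
 \bm e=\sigma\bm g+(\Sigma-H\mathbf 1_\Omega)^{1/2}\bm g' .
\]
The conditional covariance of $\bm e$ lies between $\sigma^2I$ and $\sigma^2I+2\Sigma$, as
claimed. Its trace is at most $\varepsilon^2$ because $\tr Q\le1$.

\paragraph{Step 2: the event $\Omega$ is very likely.}
We show that for any prescribed constant $C_*$, a small enough $c$ gives
\begin{equation}\label{eq:p}
 p:=\mathbb P(\Omega^c)\le n^{-C_*K}.
\end{equation}
Let $Y=\sum_jY_j$ be a sum of independent $M\times M$ matrices with $0\preceq Y_j\preceq bI$.
For $0<t\le1/b$ we have $\log\E e^{\pm tY_j}\preceq(\pm t+t^2b)\E Y_j$. The subadditivity of
matrix cumulant generating functions \cite[Lemma 3.4]{Tropp} then gives
$\E\tr\exp(\pm t(Y-\E Y)-t^2b\,\E Y)\le M$. Take $t=\eta/b$ with $0<\eta\le1$. By Markov's
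inequality, with probability at least $1-2Me^{-s}$,
\begin{equation}\label{eq:chernoff}
 \pm(Y-\E Y)\preceq\eta\,\E Y+(sb/\eta)I .
\end{equation}

Set $\eta=\varepsilon^2/100$ and $s=(C_*+5)K\log n$. Outside an event of probability
$6ne^{-n/2}$, every factor has $\|U_i\|\le3$ and every column has norm at most $2$.

Let $|J|\le1$ and $i\notin J$. If $J=\{j\}$, condition on a value of $U_j$ with
$\|U_j\|\le3$. The matrix $Q_{J\cup\{i\}}$ is a sum of $r$ independent positive semidefinite
terms, one for each column $\bm u$ of $U_i$. We bound these terms.
\begin{itemize}
\item If $J=\emptyset$, the term is $(rn^2)^{-1}LL^*$, where $L$ sends $Z$ to
$\sL(Z\circ\bm u)$ with $\bm u$ in mode $i$. Its norm is at most $2\|\bm u\|_2^2/(nr^2)$ by
Proposition~\ref{prop:slice}.
\item If $J=\{j\}$, the term is $(r^2n)^{-1}LL^*$, where $L$ sends $Z\in\R^{r\times n}$ to
$\sL((U_jZ)\circ\bm u)$, with the modes suitably ordered. The tensor $(U_jZ)\circ\bm u$ lies
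in $\M_{\le r}$. So the norm is at most $9\|\bm u\|_2^2/(nr^2)$ by \eqref{eq:norm}.
\end{itemize}
Discard the terms with $\|\bm u\|_2>2$. By rotation invariance, the remaining sum has mean
$(1-\tau)Q_J$, where
$\tau=\E\|\bm u\|_2^2\mathbf 1_{\{\|\bm u\|_2>2\}}\le2e^{-n/4}\le\eta$. Apply
\eqref{eq:chernoff} with $b=36/(nr^2)$. When it holds and nothing is discarded, we get
\[
 \pm(Q_{J\cup\{i\}}-Q_J)\preceq2\eta Q_J+\gamma I,\qquad \gamma=\frac{36s}{\eta nr^2}.
\]
Use this for the three differences $Q_i-Q$ and for the three differences in $H$. It gives
$Q_i\preceq2Q+\gamma I$, and then $\pm H\preceq12\eta Q+6\gamma I$. The right side is at most
$\Sigma$ by \eqref{eq:hyp}. Hence $p\le6ne^{-n/2}+12Me^{-s}$, which proves \eqref{eq:p}.

\paragraph{Step 3: removing the truncation.}
We will apply Proposition~\ref{prop:sw} conditionally on $\cB$, with
\[
 \bm\xi=\sL(\cT)+(\Sigma-H\mathbf 1_\Omega)^{1/2}\bm g' .
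\]
Let $\kappa_k$ be the corresponding conditional cumulants. Let $R$ be the symmetric square
root of $\Sigma-H$ obtained from the principal square roots of its eigenvalues. It may be
complex. Put $\bm\xi^\circ=\sL(\cT)+R\bm g'$, and define $\kappa_k^\circ$ from the
conditional moments of $(\cT,\bm\xi^\circ)$, without complex conjugation. On $\Omega$ we have
$\bm\xi^\circ=\bm\xi$, and $\Omega$ is independent of $\cB$.

Let $\rho=1+\|\cT\|_F+\|\bm\xi\|_2+\|\bm\xi^\circ\|_2$ and
$\bar\rho=\E[\rho^{2k+2}\mid\cB]^{1/(2k+2)}$. Every conditional moment tensor of order
$j\le k+1$ has norm at most $\bar\rho^{\,j}$. By the Cauchy--Schwarz inequality, its two
versions differ by at most $2\sqrt p\,\bar\rho^{\,j}$. A cumulant of order $k+1$ is a
combination of products of at most $k+1$ moments, and the coefficients have total absolute
value at most $(k+1)^{k+1}$. Therefore
\[
 \|\kappa_k-\kappa_k^\circ\|_F\le2(k+1)^{k+2}\sqrt p\,\bar\rho^{\,k+1}.
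\]
By \eqref{eq:norm} we have $\|Q_J\|\le\tr Q_J\le\prod_{i\in J}\|U_i\|^2$. Hence
$\rho\le C(1+\|\cB\|_F+\|\bm g'\|_2)\prod_i(1+\|U_i\|)$, and Gaussian moment bounds give
$\E\rho^{2K+2}\le n^{CK}$. For $C_*$ large, \eqref{eq:params} and \eqref{eq:p} now yield
\begin{equation}\label{eq:trunc}
 2\sum_{k\le K}\sigma^{-2k}\,\E\|\kappa_k-\kappa_k^\circ\|_F^2\le n^{-3}.
\end{equation}

\paragraph{Step 4: diagram expansion.}
Expanding the tensor product shows that $H+Q=\sL\sN\sL^*$, where
\[
 \sN=\bigotimes_{i=1}^3\Gamma_i-\bigotimes_{i=1}^3\Big(\Gamma_i-\frac In\Big).
\]
Integrate out $\bm g'$. As a formal power series in $(\Theta,\bm t)$, the conditional moment
generating function of $(\cT,\bm\xi^\circ)$ is
\[
 e^{\bm t^T(\Sigma+Q)\bm t/2}\;
 \E\Big[\exp\Big(\langle\Theta+\sL^*\bm t,\cT\rangle
 -\tfrac12\langle\sL^*\bm t,\sN\sL^*\bm t\rangle\Big)\Bigm|\cB\Big].
\]
The first factor does not affect cumulants that involve $\cT$, so we drop it. Label the
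derivative in $\Theta$ by $0$ and the derivatives in $\bm t$ by $1,\dots,k$. For
$B\subseteq\{0,\dots,k\}$, the corresponding derivative of the second factor at the origin is
\begin{equation}\label{eq:formal}
 \sum_\mu(-1)^{|\mu|}\,
 \E\big[\cT^{\otimes(B\setminus\mu)}\otimes\sN^{\otimes\mu}\bigm|\cB\big],
\end{equation}
with $\sL$ applied at every nonzero vertex. Here $\mu$ runs over the partial matchings of
$B\setminus\{0\}$, one copy of $\sN$ is placed on each pair of $\mu$, and $B\setminus\mu$ is
the set of unmatched vertices.

Apply Wick's formula to the factors in \eqref{eq:formal}. On a pair $\{v,w\}$, the tensor
$\bigotimes_i\Gamma_i$ is $\cT\otimes\cT$ with $\cB\otimes\cB$ replaced by
$\mathcal I:=\E[\cB\otimes\cB]$, which is $r^{-3}$ times the identity. Centering $\Gamma_i$
removes exactly the Wick pairings with $\{v,w\}\in\pi_i$. Consequently $\sN$ retains exactly
the diagrams in which $v$ and $w$ are adjacent.

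Let $E(\pi)$ be the set of pairs of nonzero vertices that are adjacent in $\pi$. We have
shown that \eqref{eq:formal} equals $n^{-3|B|/2}\sum_\pi a(\pi)\cD_\pi^n$, where
\[
 a(\pi)=\sum_{\mu\subseteq E(\pi)}(-1)^{|\mu|}
 \big\langle\cD_\pi^r,\ \cB^{\otimes(B\setminus\mu)}\otimes\mathcal I^{\otimes\mu}\big\rangle
\]
and the sum is over partial matchings. Since the pairs of $\mu$ are adjacent, $a(\pi)$ is
multiplicative over connected components. As in the proof of Theorem~\ref{thm:white}, it
follows that
\begin{equation}\label{eq:kappa}
 \kappa_k^\circ=n^{-3(k+1)/2}\sum_{\pi\text{ connected}}
 a(\pi)\,(\sI\otimes\sL^{\otimes k})\cD_\pi^n .
\end{equation}

\paragraph{Step 5: cancellation in the coefficients.}
We now use that the core is Gaussian. Its Wick powers satisfy \cite[Chapter 3]{Janson}
\[
 \cB^{\otimes B'}=\sum_\nu\wick{\cB^{\otimes(B'\setminus\nu)}}\otimes\mathcal I^{\otimes\nu},
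 \qquad
 \E\big\langle\mathcal Z,\wick{\cB^{\otimes q}}\big\rangle^2\le q!\,r^{-3q}\|\mathcal Z\|_F^2 ,
\]
where $\nu$ runs over all partial matchings of $B'$. Let $B=\{0,\dots,k\}$. Insert the first
identity into $a(\pi)$ and group the terms by $\lambda=\mu\cup\nu$. The total coefficient of
$\lambda$ is $\sum_{\mu\subseteq\lambda\cap E(\pi)}(-1)^{|\mu|}$, which vanishes unless
$\lambda\cap E(\pi)=\emptyset$. Hence
\begin{equation}\label{eq:cancel}
 a(\pi)=\sum_{\lambda:\ \lambda\cap E(\pi)=\emptyset}
 \big\langle\cD_\pi^r,\ \wick{\cB^{\otimes(B\setminus\lambda)}}\otimes
 \mathcal I^{\otimes\lambda}\big\rangle .
\end{equation}

Fix such a $\lambda$, with $j$ pairs and $q=k+1-2j$ unmatched vertices. For each color $i$,
the union of $\pi_i$ and $\lambda$ consists of $\ell_i$ cycles and of paths that pair up the
unmatched vertices. These paths define a diagram $\pi'$ on $q$ vertices. The term of
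$\lambda$ in \eqref{eq:cancel} is
\[
 r^{-3j+\ell_1+\ell_2+\ell_3}\big\langle\cD^r_{\pi'},\wick{\cB^{\otimes q}}\big\rangle ,
\]
and the inner product has $L^2$ norm at most $\sqrt{q!}\,r^{-3q/4}$. If a cycle contains only
one pair of $\lambda$, then that pair is adjacent in $\pi$, so it must contain the vertex
$0$. Every other cycle contains at least two pairs. Thus $\ell_i\le(j+1)/2$, and the total
exponent of $r$ is at most
\[
 -3j+\tfrac32(j+1)-\tfrac34q=-\tfrac34(k-1).
\]
There are at most $(k+1)!$ choices of $\lambda$, and $(k+1)!\le2(2K)^{k-1}$. Therefore
\begin{equation}\label{eq:coef}
 \E\,a(\pi)^2\le((k+1)!)^3\,r^{-3(k-1)/2}\le8\big(8K^3r^{-3/2}\big)^{k-1}.
\end{equation}

\paragraph{Step 6: summation.}
For even $k$ we have $\kappa_k^\circ=0$. For odd $k\le K$, combine \eqref{eq:kappa},
\eqref{eq:coef}, \eqref{eq:count}, Lemma~\ref{lem:diagram} and \eqref{eq:params} to get
\[
 \E\|\kappa_k^\circ\|_F^2\le\frac8{n^3}\Big(\frac{8\sqrt2K^6}{nr^2}\Big)^{k-1}
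 \le\frac8{n^3}\Big(\frac{\sigma^2}{\sqrt2}\Big)^{k-1}.
\]
So $\sum_{k\le K}\sigma^{-2k}\E\|\kappa^\circ_k\|_F^2\le16/(\sigma^2n^3)$. Apply
\eqref{eq:sw} conditionally on $\cB$, average over $\cB$, and use \eqref{eq:trunc}:
\[
 \MMSE_{\le K}\ge1-\frac{32}{\sigma^2n^3}-\frac1{n^3}\ge1-\frac{65M}{\varepsilon^2n^3}.
\]
This proves the theorem. \qed

\subsection{Complete proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Nets]\label{lem:net}
Let $\mathbb S$ be one of the following sets:
\begin{enumerate}[label=(\alph*)]
\item the tensors of order $j\le d$ in $\M_{\le4r}$ with norm at most $1$;
\item the orthogonal projectors on $\R^n$ of rank at most $2r$.
\end{enumerate}
There is a finite set $\mathbb S_0\subset\mathbb S$ such that
$\sup_{\mathbb S}|\phi|\le2\max_{\mathbb S_0}|\phi|$ for every linear functional $\phi$. It
satisfies $\log|\mathbb S_0|\le C_d(nr+r^j)$ in case (a) and $\log|\mathbb S_0|\le Cnr$ in
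case (b).
\end{lemma}

\begin{proof}
In case (a), take nets of radius $1/(2j+2)$ in the Frobenius unit ball of cores and in the
operator-norm unit balls of factors. By telescoping, every element of $\mathbb S$ is a net
point plus $j+1$ elements of $\mathbb S/(2j+2)$.

In case (b), take a $1/4$-net in operator norm. A difference of two such projectors has at
most $2r$ eigenvalues of each sign. If its norm is at most $1/4$, then its positive and
negative parts lie in $\frac14\operatorname{conv}\mathbb S$.

In both cases $\sup_{\mathbb S}|\phi|\le\max_{\mathbb S_0}|\phi|+\frac12\sup_{\mathbb S}|\phi|$.
The sizes follow from the usual volume bound.
\end{proof}

\begin{lemma}[Centered backprojection]\label{lem:point}
Let $G$ have $N$ rows and independent $N(0,1/N)$ entries. Fix a unit vector $\bm x$, an
orthogonal projector $\Pi$ of rank $p$, and $1\le s\le N$. With probability at least
$1-Ce^{-s}$,
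\[
 \Big|\|\Pi G^TG\bm x\|_2^2-\frac pN\|G\bm x\|_2^2-\|\Pi\bm x\|_2^2\Big|
 \le C\Big(\|\Pi\bm x\|_2\sqrt{\frac sN}+\frac{\sqrt{ps}+s}{N}\Big).
\]
\end{lemma}

\begin{proof}
Put $a=\|G\bm x\|_2$. The matrix $G(I-\bm x\bm x^T)$ is independent of $G\bm x$. So we can
write $G^TG\bm x=b\bm x+a\bm h/\sqrt N$, where $\bm h$ is standard Gaussian and
$b=a^2-a\langle\bm x,\bm h\rangle/\sqrt N$. The quantity to be bounded is then
\[
 (b^2-1)\|\Pi\bm x\|_2^2+\frac{2ab}{\sqrt N}\langle\Pi\bm x,\bm h\rangle
 +\frac{a^2}N\big(\|\Pi\bm h\|_2^2-p\big).
\]
With the stated probability, Gaussian and chi-square tail bounds give
$|a^2-1|,|b-1|\le C\sqrt{s/N}$, $|\langle\Pi\bm x,\bm h\rangle|\le C\sqrt s\|\Pi\bm x\|_2$
and $|\|\Pi\bm h\|_2^2-p|\le C(\sqrt{ps}+s)$.
\end{proof}

Fix $0<\theta\le\delta$ with $(1+\sqrt d)(3\sqrt{d\theta}+\theta)\le1/2$. We choose $C_1$
large and then $C_2$ large, so that the events below have total failure probability at most
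$e^{-nr}$.

\paragraph{Restricted isometry.}
We show by induction that $A_j$ satisfies $\TRIP(j\theta/d,4r)$ on tensors of order $j$.
This is clear for $j=1$. Slices of a tensor in $\M_{\le4r}$ again have ranks at most $4r$, so
$I_n\otimes A_{j-1}$ has the same TRIP constant as $A_{j-1}$. Condition on $A_{j-1}$. Since
$m_j\ge C\theta^{-2}(nr+r^j)$, Gaussian concentration and a union bound show that $G_j$
preserves, to within $\theta/(4d)$, all inner products between images of points of the net in
Lemma~\ref{lem:net}(a). Applying that lemma in both arguments completes the induction. Hence
each $\Phi_i$, each $\sL_i$ and $\sL$ satisfy $\TRIP(\theta,4r)$.

\paragraph{Uniform bounds for the Gram matrix.}
For $\bm z\in\R^N$ put
\[
 S(\bm z)=\sG^*(\bm z)\sG^*(\bm z)^T-\frac mN\|\bm z\|_2^2\,I_n .
\]
Write $\langle P,S(\bm z)\rangle=\bm z^TW_P\bm z$, where $W_P$ is symmetric and linear in
$P$. Let $\tilde{\bm g}_i=\bm g_i/\sqrt N$. We may assume $\|\tilde{\bm g}_i\|_2\le2$. We
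claim that for all $i$, all $\cE\in\M_{\le2r}$, all $t\in\R$ and all orthogonal projectors
$P$ of rank at most $2r$,
\begin{align}
 \big|\langle P,S(\sL_i(\cE)+t\tilde{\bm g}_i)\rangle-\|P\Phi_i(\cE)\|_F^2\big|
 &\le\theta(\|\cE\|_F+|t|)^2,\label{eq:gram}\\
 \|W_P\|&\le\Lambda:=C\big(1+\sqrt{D_2/M}\big).\label{eq:wish}
\end{align}

For \eqref{eq:gram}, condition on $A_{d-1}$ and append $\tilde{\bm g}_i$ to $G_d$ as an extra
column. Let $\Pi$ be the projector $(Z,t)\mapsto(PZ,0)$, whose rank is $p\le2rm\le CD_2$. The
expression inside the absolute value is linear in $P$ and quadratic in $(\cE,t)$. Consider
the finite set formed by $(0,1)$ and the pairs $(\cE,0)$ with $\cE$ in the net of
Lemma~\ref{lem:net}(a). Apply Lemma~\ref{lem:point}, with $s=CD_1$, to the vectors
$(\Phi_i(\cE),t)$ arising from sums and differences of two elements of this set, and to all
$P$ in the net of Lemma~\ref{lem:net}(b). By polarization, the associated bilinear form is at
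most $C(\sqrt{D_1/M}+\sqrt{D_1D_2}/M)\le\theta/8$ on the nets. Three applications of
Lemma~\ref{lem:net} give \eqref{eq:gram}.

For \eqref{eq:wish}, fix $P$. Then $W_P=(\Xi\Xi^T-pI)/N$, where $\Xi$ is an $N\times p$
standard Gaussian matrix. By \cite[Theorem 4.6.1]{Ver}, $\|W_P\|\le C(1+\sqrt{p/N})$ with
probability at least $1-2e^{-N}$. A union bound and Lemma~\ref{lem:net}(b) give
\eqref{eq:wish}. We may assume $\Lambda\ge1$.

\paragraph{One iteration.}
Let $\cE=\cT-\cX_l$, $\tau=\sigma\sqrt M$ and $a=\|\cE\|_F+\tau$. Then
$\bm z_i=\bm z_i'+\sqrt d\,\bm w_i$, where $\bm z_i'=\sL_i(\cE)+\tau\tilde{\bm g}_i$ has norm
at most $2a$. By \eqref{eq:gram} and \eqref{eq:wish}, for every $P$ of rank at most $2r$,
\[
 \big|\langle P,S(\bm z_i)\rangle-\|P\Phi_i(\cE)\|_F^2\big|
 \le\theta a^2+\Lambda\big(4a\sqrt d\|\bm w\|_2+d\|\bm w\|_2^2\big)
 \le2\theta a^2+\frac{5d\Lambda^2}{\theta}\|\bm w\|_2^2=:\zeta .
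\]
The projector $\widehat P_i$ maximizes $\langle P,S(\bm z_i)\rangle$ among projectors of rank
$2r$. Comparing it with one whose range contains that of $\cE_{(i)}$ gives
$\|(I-\widehat P_i)\Phi_i(\cE)\|_F^2\le2\zeta$. The tensor $\cE\times_i(I-\widehat P_i)$ lies
in $\M_{\le2r}$, so the TRIP of $\Phi_i$ yields $\|(I-\widehat P_i)\cE_{(i)}\|_F^2\le4\zeta$.
Summing over the modes,
\[
 \|(\sI-\sP_l)\cE\|_F\le\sqrt{4d\zeta}\le3\sqrt{d\theta}\,a+C\Lambda\|\bm w\|_2 .
\]

Let $\cY_l$ be the argument of $\sH_r$ in Algorithm~\ref{alg}, and let
$\bm e=\sigma\bm g+\bm w$. Then
\[
 \cY_l-\cT=-(\sI-\sP_l)\cE+\sP_l(\sL^*\sL-\sI)\cE+\sP_l\sL^*\bm e .
\]
The tensor $\cE$ and the range of $\sP_l$ lie in a common linear subspace contained in
$\M_{\le4r}$. The TRIP of $\sL$ therefore gives
\begin{equation}\label{eq:step}
 \|\cY_l-\cT\|_F\le\|(\sI-\sP_l)\cE\|_F+\theta\|\cE\|_F+2\|\bm e\|_2 .
\end{equation}
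Also $\|\bm e\|_2\le2\tau+\|\bm w\|_2$. By \eqref{eq:hosvd} and the choice of $\theta$,
\[
 \|\cX_{l+1}-\cT\|_F\le(1+\sqrt d)\|\cY_l-\cT\|_F
 \le\tfrac12\|\cX_l-\cT\|_F+C\tau+C\Lambda\|\bm w\|_2 .
\]
Iterating from $\cX_0=0$ proves the theorem. \qed

\subsection{Complete proof of Proposition~\ref{prop:poly}}

Use the preceding construction with a small constant $\theta$. Let $M$ be a large multiple,
depending on $\theta$, of $\sqrt{D_1D_2}$ in case (i) and of $D_2$ in case (ii). Below,
$C_\theta$ denotes constants that depend on $\theta$.

By the standard singular value bounds for Gaussian matrices, outside an event of probability
$Ce^{-c\min(n,r^2)}$ each matrix $r\,\cT_{(i)}\cT_{(i)}^T$ has exactly $r$ nonzero
eigenvalues, and they lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$. Let
$S_i=S(\sqrt3\,\bm y_i)$. We claim that the operator can be fixed so that, outside a further
event of probability $Ce^{-n}$,
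\begin{equation}\label{eq:spec}
 \|S_i-\cT_{(i)}\cT_{(i)}^T\|\le(C\theta+C_\theta\varepsilon_0)/r,\qquad
 \|\bm e\|_2\le C_\theta\varepsilon_0 .
\end{equation}

\paragraph{Case (i).}
Every linear combination of the rows of $\cT_{(i)}$ is a matrix of rank at most $r$. So the
TRIP of $A_2$ gives $\|\Phi_i(\cT)\Phi_i(\cT)^T-\cT_{(i)}\cT_{(i)}^T\|\le C\theta/r$.
Condition on $\cT$ and $A_2$. Apply Lemma~\ref{lem:point} as in the proof of \eqref{eq:gram},
with $s=Cn$, to the single vector $(\Phi_i(\cT),\sigma\sqrt M)$ and to $P=\bm u\bm u^T$ for
all $\bm u$ in a $1/4$-net of the sphere. Here $p=m$, and the projected vector has norm at
most $C/\sqrt r$. This gives
\[
 \|S_i-\Phi_i(\cT)\Phi_i(\cT)^T\|\le C\big(\sqrt{n/(rM)}+\sqrt{mn}/M\big)\le\theta/r ,
\]
because $r^2mn\le C_\theta D_1D_2$. The bound on $\|\bm e\|_2$ is a chi-square tail bound.
By Markov's inequality, for at least $90\%$ of the operators the conditional failure
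probability is at most $Ce^{-n}$. We fix such an operator that also satisfies the TRIP bounds
and $\|\sG\|\le n^C$.

\paragraph{Case (ii).}
The same argument with $\sigma=0$ controls $S(\sL_i(\cT))$. Since $m/N\le1/r$, it also gives
$\|\sG^*\sL_i(\cT)\|\le C/\sqrt r$. We require two more properties of the operator, each of
probability at least $0.9$.

First, $\|\sG(\bm u\bm v^T)\|_2\le2$ for all $\bm u,\bm v$ in fixed $1/4$-nets of the unit
spheres of $\R^n$ and $\R^m$. This follows from a union bound.

Second, $\|Q\|\le C_\theta/M$. To see this, let $F=I_n\otimes A_2$. The TRIP of $A_2$ and the
proof of Proposition~\ref{prop:slice} give $\|F\|_F^2\le2n^3$ and $\|F\|^2\le4n/r$. Chevet's
inequality \cite[Section 8.7]{Ver} gives $\E\|G_3F\|\le C(\|F\|_F/\sqrt N+\|F\|)$. The claim
follows because $M\le C_\theta n^2r$.

The conditional covariance of $\bm e$ is now at most $C_\theta\varepsilon_0^2I/M$. Gaussian
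tail bounds over the two nets show that, outside an event of probability $Ce^{-n}$, we have
$\|\sG^*(\bm e_i)\|\le C_\theta\varepsilon_0/\sqrt r$ and
$\|\bm e\|_2\le C_\theta\varepsilon_0$. So the noise changes $S_i$ by at most
$C_\theta\varepsilon_0/r$, which proves \eqref{eq:spec}.

\paragraph{The polynomial.}
Take $\theta$ small and then $\varepsilon_0$ small. By \eqref{eq:spec}, $rS_i$ has $r$
eigenvalues in $[c_0/2,2C_0]$, and its other eigenvalues lie in $[-c_0/4,c_0/4]$. There is a
polynomial $\psi$ of degree $O(\log n)$ that is within $n^{-2}$ of $1$ on the first interval
and within $n^{-2}$ of $0$ on the second. A Bernstein polynomial of a step function has this
property, by Hoeffding's inequality. Define
\[
 f(\bm y)=\sL^*(\bm y)\times_1\psi(rS_1)\times_2\psi(rS_2)\times_3\psi(rS_3).
\]
This is a polynomial of degree $O(\log n)$ in $\bm y$.

On the good event, $\psi(rS_i)$ is within $n^{-2}$ of the projector onto the $r$ leading
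eigenvectors of $S_i$. By the Davis--Kahan theorem, this projector is within
$C\theta+C_\theta\varepsilon_0$ of the projector onto the range of $\cT_{(i)}$. Apply
\eqref{eq:step} with these projectors and $\cX_l=0$, and use $\|\sL\|^2\le2n^3$. This gives
\[
 \|f(\bm y)-\cT\|_F\le C\theta+C_\theta\varepsilon_0+Cn^{-1/2}\le1/2 .
\]
Finally, $|\psi(t)|\le(C+C|t|)^{C\log n}$ on $\R$, so Gaussian moment bounds give
$\E\|f(\bm y)-\cT\|_F^4\le e^{C\log^2n}$. By the Cauchy--Schwarz inequality, the bad event
contributes at most $e^{C\log^2n-c\min(n,r^2)}$ to the mean squared error. This is at most
$1/4$ when $r/\log n$ is large enough. \qed

\end{document}
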